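\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pv}{\mathfrak{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nM}{n^{\mathrm{MMD}}}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\SNR}{SNR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

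\title{Optimal Kernels for Unequal Sample Sizes:\\ More Data Can Weaken the Best MMD Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test based on the Maximum Mean Discrepancy (MMD) can use every observation even when one sample is much larger than the other, and variance calculations suggest that doing so always pays. We determine what the surplus is worth when the kernel is chosen optimally, as the significance level tends to zero. With equal sample sizes, the best kernel matches the best of all valid tests, uniformly over alternatives. This fails at every other ratio of sample sizes. We find the exact worst-case loss, which rises to $1/(2\log 2-1)\approx 2.59$ and can outweigh the additional data. To detect a missing mode, using a reference sample twice as large as the other sample, rather than equal to it, \emph{increases} the required size of the smaller sample by a factor of $3/2$, and no choice of kernel prevents this. We also characterize the optimal bounded kernel for each alternative, including in non-proportional regimes. The usual signal-to-noise criterion can lose a factor proportional to the ratio of the sample sizes; we give a concave criterion that attains the best possible worst-case guarantee.
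\end{abstract}

\section{Introduction}

In two-sample testing we observe $n_X$ independent draws from a distribution $P$ and $n_Y$ from a distribution $Q$, and must decide between $H_0:P=Q$ and $H_1:P\ne Q$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$. Often one sample is much cheaper than the other, as when a few outputs of a generative model are compared with a large data set. We take $n_Y\approx r\,n_X$ with $r\ge1$, and call the sample from $Q$ the reference sample.

A standard approach calibrates the unbiased estimator of the squared kernel MMD \citep{gretton-a} by permutation. Its power depends heavily on the kernel, which is commonly chosen by maximizing a signal-to-noise ratio \citep{gretton-b,sutherland,liu,kubler}. \citet{wei} extended this approach to $n_X\ne n_Y$. They derived the limiting distributions of the estimator at any relative rate, proposed a signal-to-noise ratio weighted by the sample sizes, and identified the harmonic mean of $n_X$ and $n_Y$ as the effective sample size. (\citealp{zhong}, give a corrected form of the finite-sample variance.) On this account surplus reference data always help, by up to a factor of two.

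These limit theorems do not, however, say which kernel is best, or how much data the best kernel needs. We answer both questions for small levels $\alpha$, such as those that arise after correcting for multiple comparisons. The answer differs from the harmonic-mean prediction, sometimes even in direction.

The reason can be seen in a simple example. Suppose $P$ omits a small mode of $Q$, and $M$ reference points fall in that mode. With equal sample sizes, a random relabeling puts all of them on one side with probability about $2^{-M}$. Now double the reference sample. There are $2M$ such points, and each is relabeled as an $X$ with probability $1/3$. The observed event, that none is an $X$, becomes rarer: its probability is about $2^{-1.17M}$. But the MMD is a norm, and it gives the same score to the mirror event that two thirds of them are $X$s. That event has probability about $2^{-2M/3}$, so the $p$-value has grown.

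We show that this is not the fault of a poor kernel. The loss persists for every kernel, even one that is unbounded, varies with the sample size, or is learned from the pooled data or from a separate training set. We also show that this example is exactly the worst case among all pairs $(P,Q)$ (Theorem~\ref{thm:main}). We then find the optimal bounded kernel for each pair (Theorem~\ref{thm:exponent}), and determine how far the signal-to-noise criterion can fall short (Theorem~\ref{thm:snr}).

The closest earlier observation we know is that of \citet{gordon}, who showed that the Kolmogorov--Smirnov test can lose power when one sample grows. \citet{zhou} report similar behavior for a plain classifier test in simulations, and both they and \citet{tian} design procedures for imbalanced data. These works concern particular statistics, whereas our lower bound covers all kernels at once and has a matching upper bound. Our benchmark, the best valid test, is classical for a fixed alternative \citep{lehmann,raghavachari,bahadur,hajek}; \citet{ramdas} studies log-optimal sequential tests. Exact slopes of particular statistics, such as that of Cram\'er and von Mises, are treated by \citet{nikitin}. \citet{zhu} showed that at a fixed level, kernel tests attain the optimal exponent of the \emph{second} kind of error under general conditions on the kernel, so that exponent cannot guide the choice of kernel.

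\section{Preliminaries}

Throughout, $P\ne Q$ are distributions on a measurable space $\cX$ that can be partitioned into three nonempty measurable sets. We write $n=n_X$, $m=n_Y\ge n$ and $N=n+m$. Logarithms are natural unless marked otherwise.

\subsection{Maximum Mean Discrepancy}

A kernel is a measurable positive semi-definite function $k$. It has a reproducing kernel Hilbert space $\cH$ and feature map $\phi(x)=k(x,\cdot)$. When the mean embeddings $\mu_P=\E_P\phi$ and $\mu_Q=\E_Q\phi$ exist, $\MMD(P,Q)=\|\mu_P-\mu_Q\|_\cH$.

List the pooled observations in uniformly random order as $Z_1,\dots,Z_N$, and let $I_0\subset[N]$ hold the positions of the sample from $P$. For any $I\subset[N]$ of size $n$, put $k_{il}=k(Z_i,Z_l)$ and
\[
T(I)=\frac1{n(n-1)}\sum_{\substack{i,l\in I\\ i\ne l}}k_{il}
+\frac1{m(m-1)}\sum_{\substack{i,l\notin I\\ i\ne l}}k_{il}
-\frac2{nm}\sum_{i\in I,\;l\notin I}k_{il}.
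\]
Then $T(I_0)$ is the usual unbiased estimator of $\MMD^2$. Note that $T$ vanishes identically if $k_{il}=b_i+b_l$ for some numbers $b_i$. For the rank-one kernel $(f\otimes f)(x,y)=f(x)f(y)$,
\begin{equation}\label{eq:rankone}
T(I)=(\bar f_I-\bar f_{I^c})^2-\frac{s_I^2}{n}-\frac{s_{I^c}^2}{m},
\end{equation}
where $\bar f_I$ and $s_I^2$ are the sample mean and unbiased sample variance of $(f(Z_i))_{i\in I}$.

\subsection{MMD-based tests}

By the \emph{MMD test} we mean the test that rejects when $\pv\le\alpha$, where
\[
\pv=\Pr\nolimits_I\bigl(T(I)\ge T(I_0)\bigr)
\]
and $I$ is uniform among subsets of size $n$. It has level $\alpha$ for every kernel.

\begin{definition}\label{def:complexity}
Fix $r\in[1,\infty)$ and $\alpha,\beta\in(0,1)$, and take $m=\lceil rn\rceil$. Let $n_r^*$ be the least $n\ge2$ for which some test of level $\alpha$ has power at least $1-\beta$ at $(P,Q)$. Let $\nM_r$ be the least $n\ge2$ for which the MMD test with some kernel does so. The test and the kernel may depend on $P$, $Q$, $r$, $n$, $\alpha$ and $\beta$.
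\end{definition}

Thus $\nM_r$ is the sample size needed under ideal kernel selection, and $\nM_1$ is the size needed if the surplus reference points are discarded. The population criterion of \citet{wei} for selecting a kernel is
\begin{equation}\label{eq:snr}
\SNR_r(k)=\frac{\MMD^2(P,Q)}{2\sqrt{\Var_P(w)+\Var_Q(w)/r}},\qquad w=\mu_P-\mu_Q.
\end{equation}

\subsection{The cost of a relabeling}

Let $R=(P+rQ)/(1+r)$ be the pooled distribution, and define $g$ by $dP/dR=1+g$. Then $dQ/dR=1-g/r$, $\E_Rg=0$, and $-1\le g\le r$. Define
\[
\varphi_r(x)=(1+x)\log(1+x)+(r-x)\log(1-x/r)\qquad\text{for }x\in[-1,r],
\]
and $\varphi_r=\infty$ elsewhere. This function is convex, with conjugate
\[
\psi_r(y)=\sup_x\,\{xy-\varphi_r(x)\}=(1+r)\log\frac{r+e^y}{1+r}-y.
\]
For $h\in L^1(R)$, put $J(h)=\E_R\varphi_r(h)$ if $\E_Rh=0$, and $J(h)=\infty$ otherwise. Informally, a random relabeling makes the first sample look like $(1+h)R$ with probability about $e^{-nJ(h)}$. We will need a divergence and its ``folded'' version:
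\[
D_r=J(g)=\KL(P\|R)+r\KL(Q\|R),\qquad \bar D_r=\E_R\varphi_r(|g|).
\]
Our constants are proportional to $\varphi_r(1)$ and $\varphi_r(-1)$:
\begin{align*}
\kappa(r)&=\frac{r}{1+r}\,\frac{\varphi_r(1)}{\log2}=\frac r{1+r}\Bigl(2+(r-1)\log_2\bigl(1-\tfrac1r\bigr)\Bigr),\\
\kappa^*(r)&=\frac{r}{1+r}\,\frac{\varphi_r(-1)}{\log2}=r\log_2\bigl(1+\tfrac1r\bigr).
\end{align*}
For $r=\infty$ we take $R=Q$ and $\varphi_\infty(x)=(1+x)\log(1+x)-x$, and define the constants by their limits. In that case $g$ exists only if $P\ll Q$. The following facts are proved in Appendix~\ref{app:calculus}.

\begin{lemma}\label{lem:calculus}
Let $r\in[1,\infty]$.
\begin{enumerate}[label=(\roman*)]
\item We have $\varphi_r\ge\varphi_\infty$. For finite $r$, $\varphi_r(x)/x^2$ extends to a continuous function from $[-1,r]$ to $(0,2]$.
\item On $[-1,r]$ we have $\frac{\kappa(r)}{\kappa^*(r)}\varphi_r(x)\le\varphi_r(|x|)\le\varphi_r(x)$. Hence $\frac{\kappa(r)}{\kappa^*(r)}D_r\le\bar D_r\le D_r$, and $\psi_r(y)\le\psi_r(|y|)$.
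\item For finite $r$, we have $\kappa^*(r)D_1\le D_r\le\log_2(1+r)\,D_1$.
\item As $r$ goes from $1$ to $\infty$, $\kappa$ decreases strictly from $1$ to $2-1/\log2$, and $\kappa^*$ increases from $1$ to $1/\log2$.
\end{enumerate}
\end{lemma}

\section{Sample complexity of the MMD test}

Our main result gives the exact range of the effect of imbalance. All suprema and infima in it are over pairs $P\ne Q$, and are taken before the limit.

\begin{theorem}\label{thm:main}
For each $r\in[1,\infty)$ there is a $\beta_0(r)\in(0,1)$ such that the following hold for every fixed $\beta<\beta_0(r)$, as $\alpha\to0$.
\begin{enumerate}[label=(\roman*)]
\item The best kernel compares with the best test as
\[
\sup\frac{\nM_r}{n_r^*}\to\frac{\kappa^*(r)}{\kappa(r)}.
\]
\item Using all the data compares with discarding the surplus as
\[
\sup\frac{\nM_r}{\nM_1}\to\frac1{\kappa(r)},\qquad \inf\frac{\nM_r}{\nM_1}\to\frac1{\log_2(1+r)}.
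\]
\item For unrestricted tests, the same comparison gives
\[
\sup\frac{n_r^*}{n_1^*}\to\frac1{\kappa^*(r)},\qquad \inf\frac{n_r^*}{n_1^*}\to\frac1{\log_2(1+r)}.
\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:calculus}(iv), the limit in (i) is one only when $r=1$, and it increases to $1/(2\log2-1)$. The first limit in (ii) exceeds one for every $r>1$, and equals $3/2$ at $r=2$. By (iii), the extra observations are informative at every alternative. It is the form of the MMD statistic that turns them into a loss.

We prove the theorem by combining a uniform upper bound with a lower bound for a missing mode.

\subsection{Upper bound by a folded witness}

The function $\varphi_r'(g)$ equals $\log(dP/dQ)$, the natural witness for a one-sided test. For the MMD we instead use the odd function of $g$ that agrees with it where $g\ge0$, shrunk slightly to keep it bounded:
\begin{equation}\label{eq:folded}
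f_\delta=\sign(g)\,\varphi_r'\bigl((1-\delta)|g|\bigr),\qquad 0<\delta<1.
\end{equation}

\begin{theorem}\label{thm:upper}
Fix $r\in[1,\infty)$ and $\beta\in(0,1)$. As $\alpha\to0$, uniformly over all $P\ne Q$,
\[
n_r^*=(1+o(1))\frac{\log(1/\alpha)}{D_r},\qquad
\nM_r\le(1+o(1))\frac{\log(1/\alpha)}{\bar D_r}.
\]
The second bound is achieved by kernels of the form $f_\delta\otimes f_\delta$.
\end{theorem}

For a fixed pair, the first statement is the classical optimal Bahadur slope. The proof is in Appendix~\ref{app:upper}.

\subsection{Lower bound when a mode is missing}

\begin{setting}\label{set:mode}
There is a set $A$ with $Q(A)=\eps\in(0,1/2)$, and $P=Q(\,\cdot\mid A^c)$.
\end{setting}

\begin{theorem}\label{thm:mode}
Fix $r\in[1,\infty)$ and let $m=\lceil rn\rceil$. Consider a sequence of problems in Setting~\ref{set:mode} with $\alpha\to0$, $\eps\to0$, and $n\eps/\log_2(1/\alpha)\to t\in(0,\infty)$.
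\begin{enumerate}[label=(\roman*)]
\item If $t>1/\kappa(r)$, the MMD test with kernel $\one_A\otimes\one_A$ has power tending to one.
\item If $r>1$ and $t<1/\kappa(r)$, the power of every sequence of MMD tests has limit superior at most $1-\beta_0(r)$, where $\beta_0(r)>0$ depends only on $r$. This holds even if $(k_{il})$ is an arbitrary symmetric matrix computed from $Z_1,\dots,Z_N$ and from independent training data.
\end{enumerate}
\end{theorem}

So the smallest missing mode that an MMD test can reliably detect has mass $\log_2(1/\alpha)/(n\kappa(r))$, to first order. This is strictly \emph{increasing} in the size of the reference sample. The level may tend to zero arbitrarily slowly.

The proof is in Appendix~\ref{app:mode}. Its main step averages $T$ over the relabelings that move exactly $j$ points of the mode into the first sample. For any kernel, the result is a multiple of one fixed parabola in $j$, which takes the same value at $j=0$ and near the mirror image of $j=0$. Hypercontractivity then converts this identity between means into a bound on the $p$-value, with no moment assumption on the kernel.

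\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=\log(1/\alpha)$. Since $\nM_r\ge n_r^*$, Theorem~\ref{thm:upper} places $\nM_r$ between $(1+o(1))L/D_r$ and $(1+o(1))L/\bar D_r$, uniformly. Since $\varphi_1$ is even, $\nM_1\sim n_1^*\sim L/D_1$. This settles the case $r=1$. For $r>1$, Lemma~\ref{lem:calculus}(ii) and (iii) bound each supremum from above, and each infimum from below, by the stated limit up to $o(1)$.

For the reverse inequalities, use Setting~\ref{set:mode} with $\eps\to0$ as $\alpha\to0$. There $g=-1$ on $A$, $R(A)=\eps r/(1+r)$, and $g=O(\eps)$ off $A$. Hence $D_r\sim\eps\kappa^*(r)\log2$ and $D_1\sim\eps\log2$. By the first paragraph, $\nM_r\eps/\log_2(1/\alpha)$ stays in a compact subset of $(0,\infty)$. By Theorem~\ref{thm:mode}(ii), each of its limit points is at least $1/\kappa(r)$. This gives all three suprema.

Finally, exchange $P$ and $Q$ in this example. Then $D_1$ is unchanged, $g=r$ on $A$, and $R(A)=\eps/(1+r)$. So $D_r\ge\bar D_r\ge\eps\log(1+r)$, which gives both infima.
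\end{proof}

\begin{remark}
Theorem~\ref{thm:mode}(ii) uses the fact that $T$ omits the terms $k_{ii}$. If the data have no ties and $f\ge0$, the \emph{biased} estimator with the kernel $f(x)\one\{x=y\}$ equals $n^{-2}\sum_{i\in I}f(Z_i)+m^{-2}\sum_{i\notin I}f(Z_i)$. For $m>n$ this gives a one-sided test, which has no mirror event.
\end{remark}

\subsection{The optimal kernel for a given alternative}

We now hold the kernel fixed as the samples grow. This gives an exact answer for each pair $(P,Q)$, and allows non-proportional sample sizes.

\begin{setting}\label{set:fixed}
The kernel is bounded, $\cH$ is separable, and $\MMD(P,Q)>0$. The sample sizes satisfy $n\to\infty$ and $m/n\to r\in[1,\infty]$.
\end{setting}

\begin{definition}
The \emph{exponent} $B_r(k)$ is the supremum of those $s$ for which the MMD test of level $e^{-ns}$ has power tending to one along every sequence $(P_n,Q_n)$ converging to $(P,Q)$ in total variation. We write $B_r^\star$ for the supremum of $B_r(k)$ over the kernels of Setting~\ref{set:fixed}.
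\end{definition}

Allowing the pair to vary slightly removes an ambiguity at jumps of the following nondecreasing function:
\[
\cJ_k(x)=\inf\bigl\{J(h):\|\E_R[h\phi]\|_\cH\ge x\bigr\},\qquad\inf\emptyset=\infty.
\]

\begin{theorem}\label{thm:exponent}
In Setting~\ref{set:fixed}, let $d=\|\mu_P-\mu_R\|_\cH$.
\begin{enumerate}[label=(\roman*)]
\item We have $B_r(k)=\cJ_k(d)$. At the fixed pair $(P,Q)$, the power at level $e^{-ns}$ tends to zero whenever $s>\cJ_k(d+)$.
\item The supremum $B_r^\star$ is unchanged if it is restricted to rank-one kernels. It is infinite if $r=\infty$ and $P\not\ll Q$. Otherwise,
\begin{equation}\label{eq:optimal}
B_r^\star=\inf\bigl\{\max\{J(h_1),J(h_2)\}:\ g=\lambda h_1-(1-\lambda)h_2,\ \lambda\in[0,1]\bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exponent}. It shows that a good witness is one that separates $g$ from the \emph{symmetric} convex hull of $\{J\le s\}$. A one-sided test need only separate $g$ from $\{J\le s\}$ itself.

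\begin{corollary}\label{cor:mirror}
For $r\in[1,\infty]$, whenever $g$ exists,
\[
\frac{\kappa(r)}{\kappa^*(r)}D_r\le\bar D_r\le B_r^\star\le\min\{J(g),J(-g)\}.
\]
In particular $B_1^\star=D_1$. The last inequality is an equality in Setting~\ref{set:mode}, and the constant $\kappa/\kappa^*$ is best possible.
\end{corollary}

\begin{proof}
The functional $h\mapsto\E_R\varphi_r(|h|)$ is convex, even, and at most $J$. Applying it to a decomposition in \eqref{eq:optimal} gives the lower bound. Taking $\lambda=1$ or $\lambda=0$ gives the upper bound.

In Setting~\ref{set:mode}, take $k=\one_A\otimes\one_A$. Any centered $h$ with $|\E_R[h\one_A]|\ge R(A)$ has $\E_R[h\mid\one_A]=cg$ for some $|c|\ge1$. Jensen's inequality and convexity then give $J(h)\ge\min\{J(g),J(-g)\}$. Lastly, $J(-g)/J(g)\to\varphi_r(1)/\varphi_r(-1)$ as $\eps\to0$.
\end{proof}

The term $J(-g)$ is the divergence of the mirror pair $(2R-P,\,2R-Q)$. When these are distributions, they have the same pooled law as $(P,Q)$, and the same MMD under every kernel. No kernel can do better than the harder of the two problems allows. The obstruction is therefore not confined to modes that are entirely absent.

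\subsubsection*{Power maximization}

We next compare the optimum with the kernel selected by \eqref{eq:snr}. Let $p$ and $q$ be densities of $P$ and $Q$ with respect to $P+Q$, and set
\[
w_r=\frac{p-q}{p+q/r},\qquad k_r=w_r\otimes w_r.
\]

\begin{theorem}\label{thm:snr}
Let $r\in[1,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item The kernel $k_r$ maximizes $\SNR_r$ among the kernels of Setting~\ref{set:fixed}, and no other maximizer has a larger exponent.
\item Compared with the best kernel after discarding the surplus,
\[
\frac1{8r}\le\inf_{P\ne Q}\frac{B_r(k_r)}{B_1^\star}\le\frac8r.
\]
\item Let $n\to\infty$ and $r=m/n\to\infty$, and fix $\alpha=0.05$. There are distributions $P_n,Q_n$ on three points for which the MMD test with $k_r$ and all the data has power tending to zero, while the test with $k_1$ and only $n$ reference points has power tending to one.
\end{enumerate}
\end{theorem}

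The least-squares description of the maximizer in (i) is as in \citet{kubler}. The proof is in Appendix~\ref{app:snr}. The failure arises because \eqref{eq:snr} discounts $\Var_Q$ by a factor $1/r$, whereas the permutation distribution is governed by the pooled sample, which comes mostly from $Q$. This exchange of weights is familiar for permutation tests of means \citep{romano}.

Our upper bound suggests a replacement. For a bounded witness $f$, define
\[
\cL_r(f)=\E_Pf-\E_Rf-\E_R\psi_r(|f|).
\]
This objective is concave in $f$ and is estimated by sample averages. Without the absolute value, it would be a rescaled logistic log-likelihood.

\begin{proposition}\label{prop:criterion}
Let $r\in[1,\infty)$. If $\cL_r(f)>0$, then $B_r(f\otimes f)\ge\cL_r(f)$. Moreover, $\sup_f\cL_r(f)=\bar D_r$.
\end{proposition}

\begin{proof}
By Fenchel's inequality, $|hf|\le\varphi_r(|h|)+\psi_r(|f|)$. So $|\E_R[hf]|\ge\E_R[gf]$ implies
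\[
J(h)\ge\E_R\varphi_r(|h|)\ge\cL_r(f).
\]
This proves the first claim, and taking $h=g$ shows $\cL_r(f)\le\bar D_r$. The case of equality in Fenchel's inequality gives
\begin{equation}\label{eq:fenchel}
\cL_r(f_\delta)=\delta\,\E_R[gf_\delta]+\E_R\varphi_r\bigl((1-\delta)|g|\bigr)\ge(1-\delta')\bar D_r.
\end{equation}
Here $gf_\delta\ge0$, and by Lemma~\ref{lem:calculus}(i) we can take $\delta'$ to depend only on $r$ and $\delta$, with $\delta'\to0$ as $\delta\to0$.
\end{proof}

Maximizing $\cL_r$ thus secures the fraction $\kappa/\kappa^*\ge0.386$ of the unrestricted optimum $D_r$. By Corollary~\ref{cor:mirror}, no criterion for selecting a kernel can guarantee more.

\subsection*{Comparison with the harmonic mean}

Appendix~\ref{app:calculus} writes $D_r=\int qF_r(p/q)$, where $F_r/F_1$ is nondecreasing. This ratio takes the values
\[
\kappa^*(r)\ \text{ at }p/q=0,\qquad\frac{2r}{1+r}\ \text{ at }p/q=1,\qquad\log_2(1+r)\ \text{ at }p/q=\infty.
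\]
The middle value is the harmonic mean of the sample sizes divided by $n$. Also $\bar D_r/D_r\to1$ as $\|g\|_\infty\to0$. The harmonic mean is therefore the right effective sample size when the density ratio is uniformly close to one. When $P$ has a mode that $Q$ lacks, the best kernel gains more than this, and the gain is unbounded in $r$. When $P$ misses a small mode of $Q$, the best kernel loses.

\section{Numerical comparison of tests}

Table~\ref{tab} evaluates the limits of Theorem~\ref{thm:main} at the ratios used in the experiments of \citet{wei}. The entries come from the formulas and are not simulations.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
\hline
 & $r=1$ & $r=2$ & $r=4$ & $r=8$ & $r\to\infty$\\
\hline
Best kernel, worst alternative & 1 & 1.50 & 1.66 & 1.73 & 1.79\\
Best test, worst alternative & 1 & 0.85 & 0.78 & 0.74 & 0.69\\
Harmonic-mean prediction & 1 & 0.75 & 0.63 & 0.56 & 0.50\\
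Best kernel or test, best alternative & 1 & 0.63 & 0.43 & 0.32 & 0\\
\hline
\end{tabular}
\caption{The required $n_X$ at ratio $r$, divided by the required $n_X$ at ratio one, as $\alpha\to0$.}
\label{tab}
\end{table}

The missing mode need not be tiny. In Setting~\ref{set:mode} with $\eps=0.1$, at the same five ratios, $B_r^\star$ equals $0.072$, $0.050$, $0.046$, $0.045$ and $0.044$. Over the same range, $D_r$ rises from $0.072$ to $0.105$.

\section{Conclusion}

We have determined the exact range of the effect that a larger reference sample has on the best MMD test at small levels. Equal sample sizes are special: only there is the permutation distribution always symmetric, and only there can a choice of kernel always match the best test. At any other ratio, surplus data can raise the number of scarce observations required. The signal-to-noise criterion can do much worse again, while the folded criterion attains the best worst-case guarantee available to a kernel. If a witness is learned in any case, keeping its sign removes the remaining loss, as the proof of Theorem~\ref{thm:upper} shows.

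Several points remain open. Theorem~\ref{thm:main} is a limit as $\alpha\to0$, so it does not assert a loss for the best kernel at a conventional level such as $0.05$. We have not computed $\beta_0(r)$. For $n_Y/n_X\to\infty$ we have determined the optimum only over fixed bounded kernels. Finally, our upper bounds concern population-optimal witnesses and do not include the cost of learning them, although the lower bound of Theorem~\ref{thm:mode} does apply to learned kernels.

\begin{thebibliography}{99}
\bibitem[Bahadur(1971)]{bahadur} R.~R. Bahadur. \emph{Some Limit Theorems in Statistics}. SIAM, 1971.
\bibitem[Dembo and Zeitouni(1998)]{dembo} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.
\bibitem[Diaconis and Saloff-Coste(1996)]{diaconis} P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Annals of Applied Probability} 6, 1996.
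\bibitem[Filmus et~al.(2018)]{filmus} Y. Filmus, G. Kindler, E. Mossel, and K. Wimmer. Invariance principle on the slice. \emph{ACM Transactions on Computation Theory} 10, 2018.
\bibitem[Gordon and Klebanov(2010)]{gordon} A.~Y. Gordon and L.~B. Klebanov. On a paradoxical property of the Kolmogorov--Smirnov two-sample test. \emph{IMS Collections} 7, 2010.
\bibitem[Gretton et~al.(2012a)]{gretton-a} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf, and A. Smola. A kernel two-sample test. \emph{JMLR} 13, 2012.
\bibitem[Gretton et~al.(2012b)]{gretton-b} A. Gretton, B. Sriperumbudur, D. Sejdinovic, H. Strathmann, S. Balakrishnan, M. Pontil, and K. Fukumizu. Optimal kernel choice for large-scale two-sample tests. \emph{NeurIPS}, 2012.
\bibitem[H\'ajek(1974)]{hajek} J. H\'ajek. Asymptotic sufficiency of the vector of ranks in the Bahadur sense. \emph{Annals of Statistics} 2, 1974.
\bibitem[K\"ubler et~al.(2022)]{kubler} J.~M. K\"ubler, V. Stimper, S. Buchholz, K. Muandet, and B. Sch\"olkopf. AutoML two-sample test. \emph{NeurIPS}, 2022.
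\bibitem[Lee and Yau(1998)]{leeyau} T.-Y. Lee and H.-T. Yau. Logarithmic Sobolev inequality for some models of random walks. \emph{Annals of Probability} 26, 1998.
\bibitem[Lehmann and Stein(1949)]{lehmann} E.~L. Lehmann and C. Stein. On the theory of some non-parametric hypotheses. \emph{Annals of Mathematical Statistics} 20, 1949.
\bibitem[Liu et~al.(2020)]{liu} F. Liu, W. Xu, J. Lu, G. Zhang, A. Gretton, and D.~J. Sutherland. Learning deep kernels for non-parametric two-sample tests. \emph{ICML}, 2020.
\bibitem[Nikitin(1995)]{nikitin} Ya. Nikitin. \emph{Asymptotic Efficiency of Nonparametric Tests}. Cambridge University Press, 1995.
\bibitem[Raghavachari(1970)]{raghavachari} M. Raghavachari. On a theorem of Bahadur on the rate of convergence of test statistics. \emph{Annals of Mathematical Statistics} 41, 1970.
\bibitem[Ramdas(2026)]{ramdas} A. Ramdas. Log-optimal two-sample testing by betting. arXiv:2611.19062, 2026.
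\bibitem[Romano(1990)]{romano} J.~P. Romano. On the behavior of randomization tests without a group invariance assumption. \emph{JASA} 85, 1990.
\bibitem[Sutherland et~al.(2017)]{sutherland} D.~J. Sutherland, H.-Y. Tung, H. Strathmann, S. De, A. Ramdas, A. Smola, and A. Gretton. Generative models and model criticism via optimized maximum mean discrepancy. \emph{ICLR}, 2017.
\bibitem[Tian et~al.(2026)]{tian} X. Tian, Z. Zhou, L. Peng, and F. Liu. LOTTERY: Learning from reference-only samples in two-sample testing under size asymmetry. arXiv:2606.08460, 2026.
\bibitem[Wei et~al.(2026)]{wei} A. Wei, M. Jalali, and D.~J. Sutherland. Maximum mean discrepancy with unequal sample sizes via generalized U-statistics. \emph{TMLR}, 2026. arXiv:2512.13997.
\bibitem[Zhong et~al.(2026)]{zhong} S. Zhong, Y. Yang, D. Gong, and J. Fu. Finite-sample unbiased variance of MMD under unbalanced sampling: Exact estimation and quasi-linear computation. arXiv:2601.13874, 2026.
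\bibitem[Zhou and Yu(2026)]{zhou} G. Zhou and X. Yu. From imbalance to evidence: Deep nonparametric testing for complex data under severe sample imbalance. arXiv:2610.12946, 2026.
\bibitem[Zhu et~al.(2021)]{zhu} S. Zhu, B. Chen, Z. Chen, and P. Yang. Asymptotically optimal one- and two-sample testing with kernels. \emph{IEEE Transactions on Information Theory} 67, 2021.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:calculus}}\label{app:calculus}

We use the monotone form of l'H\^opital's rule, applied twice. Suppose $F$, $G$ and their first derivatives vanish at a common point, $G''>0$, and $F''/G''$ is monotone. Then $F/G$ is monotone in the same direction.

\paragraph{Proof of (i).} We have $\varphi_r(0)=\varphi_r'(0)=0$ and
\[
\varphi_r''(x)=\frac1{1+x}+\frac1{r-x}\ge\varphi_\infty''(x)>0.
\]
This gives all claims except the upper bound. For that, $\log(1+u)\le u$ gives $\varphi_r(x)\le(1+1/r)x^2$.

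\paragraph{Proof of (ii).} On $[0,1)$,
\[
\frac{\varphi_r''(x)}{\varphi_r''(-x)}=\frac{(1-x)(1+x/r)}{(1+x)(1-x/r)}.
\]
Its logarithmic derivative is $-\frac2{1-x^2}+\frac{2/r}{1-x^2/r^2}\le0$. So $\varphi_r(x)/\varphi_r(-x)$ is nonincreasing, from $1$ at $x=0$ to $\kappa(r)/\kappa^*(r)$ at $x=1$. For the last claim, $xy-\varphi_r(x)\le|x||y|-\varphi_r(|x|)\le\psi_r(|y|)$.

\paragraph{Proof of (iii).} We have $D_r=\int qF_r(p/q)$, with the usual limit where $q=0$, for
\[
F_r(t)=t\log t-(t+r)\log\frac{t+r}{1+r}.
\]
Here $F_r(1)=F_r'(1)=0$ and $F_r''(t)=r/(t(t+r))$. The ratio $F_r''/F_1''=r(t+1)/(t+r)$ is nondecreasing, and hence so is $F_r/F_1$. Since $F_r(0)=r\log(1+1/r)$ and $F_r(t)/t\to\log(1+r)$, its extreme values are $\kappa^*(r)$ and $\log_2(1+r)$.

\paragraph{Proof of (iv).} With $x=1/r$ we have $\kappa(r)\log2=G(x)/(1+x)$, where
\[
G(x)=2\log2-1+\sum_{j\ge1}\frac{x^j}{j(j+1)}.
\]
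The function $(1+x)G'-G$ equals $3/2-2\log2>0$ at zero, and has derivative $(1+x)G''>0$. So $G(x)/(1+x)$ is strictly increasing in $x$. The claim about $\kappa^*$ is the monotonicity of $(1+1/r)^r$. \qed

\section{Proof of the uniform bounds (Theorem~\ref{thm:upper})}\label{app:upper}

The level may tend to zero very slowly, so we need a Chernoff bound whose prefactor does not grow with $n$.

\begin{lemma}\label{lem:mgf}
Let $|a_i|\le b$ for $i\in[N]$, let $\pi_n=n/N$, and let $I$ be uniform among subsets of size $n$. Then, for an absolute constant $C$,
\[
\E_I\exp\Bigl(\sum_{i\in I}a_i-\pi_n\sum_{i=1}^Na_i\Bigr)\le Ce^{b/2}\exp\Bigl(\pi_n\sum_{i=1}^N\psi_{m/n}(a_i)\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\xi_i$ be independent Bernoulli variables with mean $\pi_n$, so that $\log\E e^{a(\xi_i-\pi_n)}=\pi_n\psi_{m/n}(a)$. Conditioning on $\sum\xi_i=n$ gives the law of $I$. The left side therefore equals
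\[
\exp\Bigl(\pi_n\sum_i\psi_{m/n}(a_i)\Bigr)\,\frac{\Pr(\sum\xi_i'=n)}{\Pr(\sum\xi_i=n)},
\]
where the $\xi_i'$ are independent Bernoulli variables with means $\pi_ne^{a_i}/(1-\pi_n+\pi_ne^{a_i})$.

Put $\sigma^2=N\pi_n(1-\pi_n)$. The denominator is at least $c/\sigma$ by Stirling's formula. Since $\Var(\xi_i')\ge e^{-b}\pi_n(1-\pi_n)$, the characteristic function of $\sum\xi_i'$ has modulus at most $\exp(-e^{-b}\sigma^2(1-\cos\theta))$. Fourier inversion then bounds the numerator by $C'e^{b/2}/\sigma$.
\end{proof}

To prove the theorem, it suffices to treat an arbitrary sequence of triples $(P,Q,\alpha)$ with $L=\log(1/\alpha)\to\infty$. Let $v=\E_Rg^2\le r^2$. By Lemma~\ref{lem:calculus}(i), $D_r\asymp\bar D_r\asymp v$. Constants below depend only on $r$, $\beta$, and the fixed parameters $\eta$ and $\delta$.

\paragraph{Lower bound for all tests.} The log-likelihood ratio of $P^n\times Q^m$ against the null distribution $R^N$ is
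\[
W=\sum_{i\in I_0}\log\bigl(1+g(Z_i)\bigr)+\sum_{i\notin I_0}\log\bigl(1-g(Z_i)/r\bigr).
\]
Under the alternative, $\E W\le(n+1)D_r$. Since $u\log^2u\le(u-1)^2$, we also have $\Var W\le nv+mv/r^2\le3nv$.

A test of level $\alpha$ has power at most $\Pr(W>x)+e^x\alpha$ for every $x$. Take $x=L+\log\frac{1-\beta}2$. Power $1-\beta$ then forces $\Pr(W>x)\ge\frac{1-\beta}2$, and Chebyshev's inequality gives
\[
L\le nD_r+C\sqrt{nD_r}+C.
\]
Hence $n_r^*\ge(1-o(1))L/D_r$.

\paragraph{Upper bound for the MMD test.} Fix $\eta>0$ and let $n=\lceil(1+\eta)L/\bar D_r\rceil$. Then $n\to\infty$ and $nv\to\infty$. Choose $\delta$ so that $(1+\eta)(1-\delta')>1$, with $\delta'$ as in \eqref{eq:fenchel}, and let $f=f_\delta$.

We have $|f|\le C|g|\le Cr$. Since $P,Q\le(1+r)R$, it follows that $\E_Pf^2$ and $\E_Qf^2$ are $O(v)$. Together with \eqref{eq:fenchel}, this also shows that $d_f:=\E_R[gf]\asymp v$. Define
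\[
U(I)=\sum_{i\in I}f(Z_i)-\pi_n\sum_{i=1}^Nf(Z_i)=\frac{nm}N(\bar f_I-\bar f_{I^c}).
\]
By \eqref{eq:rankone}, $(nm/N)^2T(I)\le U(I)^2$ for every $I$. At $I=I_0$, the gap between the two sides has expectation $O(nv)$. Moreover, $U(I_0)$ has mean $(1+o(1))nd_f$ and variance $O(nv)$. Therefore
\[
(nm/N)^2\,T(I_0)=(1+o_p(1))(nd_f)^2.
\]

Comparing second derivatives shows that $\psi_{m/n}/\psi_r\to1$ uniformly on bounded sets. The sum $\sum_i\psi_r(|f(Z_i)|)$ has variance $O(nv)$, so
\[
\pi_n\sum_i\psi_{m/n}(|f(Z_i)|)=n\,\E_R\psi_r(|f|)+o_p(nv).
\]
Now apply Markov's inequality and Lemma~\ref{lem:mgf} to $e^{U(I)}$ and to $e^{-U(I)}$, using $\psi(y)\le\psi(|y|)$. With probability tending to one,
\[
\pv\le\Pr\nolimits_I\Bigl(|U(I)|\ge\tfrac{nm}N\sqrt{T(I_0)}\Bigr)\le C\exp\bigl(-n\cL_r(f)+o_p(nv)\bigr).
\]
By \eqref{eq:fenchel} and the choice of $\delta$, this is at most $\alpha$ with probability tending to one. As $\eta$ was arbitrary, the bound on $\nM_r$ follows.

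\paragraph{Upper bound for unrestricted tests.} Take instead $f=\varphi_r'((1-\delta)g)$ and $n=\lceil(1+\eta)L/D_r\rceil$, and use the permutation $p$-value $\Pr_I(U(I)\ge U(I_0))$. Again $|f|\le C|g|$. As in \eqref{eq:fenchel}, $\E_R[gf-\psi_r(f)]\ge(1-\delta')D_r$ with $\delta'\to0$ as $\delta\to0$. The same estimates, applied to $e^{U(I)}$ alone, bound the $p$-value by $C\exp(-n(1-\delta')D_r+o_p(nv))$. Hence $n_r^*\le(1+o(1))L/D_r$. \qed

\section{Proof of the missing-mode threshold (Theorem~\ref{thm:mode})}\label{app:mode}

A \emph{slice} of density $j/M$ is the set $\{x\in\{0,1\}^M:\sum_ix_i=j\}$ with the uniform measure. We use the following known hypercontractive inequality. For every $\rho\in(0,1/2]$ there is a $C_\rho\ge1$ such that
\begin{equation}\label{eq:hyper}
\|G\|_4\le C_\rho\|G\|_2
\end{equation}
for every polynomial $G$ of degree at most two, on every slice with density in $[\rho,1-\rho]$. It follows from the logarithmic Sobolev inequality of \citet{leeyau}, through its equivalence with hypercontractivity \citep{diaconis}; see also \citet{filmus}.

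\begin{lemma}\label{lem:anti}
Let $G$ be a polynomial of degree at most two on one slice, or on a product of two slices, with densities in $[\rho,1-\rho]$. Then $\Pr(G\ge\E G)$ and $\Pr(G\le\E G)$ are both at least $c(\rho):=1/(4C_\rho^8)$.
\end{lemma}

\begin{proof}
We may assume that $\E G=0$ and $G\not\equiv0$. On a product, apply \eqref{eq:hyper} in the first variable $x$, then Minkowski's integral inequality, then \eqref{eq:hyper} in the second variable $y$:
\[
\|G\|_4^2\le C_\rho^2\bigl(\E_y(\E_xG^2)^2\bigr)^{1/2}\le C_\rho^2\,\E_x(\E_yG^4)^{1/2}\le C_\rho^4\|G\|_2^2.
\]
H\"older's inequality now gives $\E|G|\ge\|G\|_2^3/\|G\|_4^2\ge C_\rho^{-4}\|G\|_2$. On the other hand, $\E|G|=2\E G_+\le2\|G\|_2\Pr(G>0)^{1/2}$. Combine these, and apply the same argument to $-G$.
\end{proof}

Let $\pi=1/(1+r)$, so that $n/N=\pi+O(1/n)$. Let $M$ be the number of pooled points in $A$. Since $n\eps\to\infty$ and $\eps\to0$, we have $M\to\infty$ and $M/n\to0$ in probability, and
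\begin{equation}\label{eq:M}
\pi M=(1+o_p(1))\,\frac r{1+r}\cdot\frac{t\log(1/\alpha)}{\log2}.
\end{equation}
Condition on $Z_1,\dots,Z_N$ and on the training data. This fixes the matrix $(k_{il})$. Write $j(I)=\#\{i\in I:Z_i\in A\}$. Because $dP/dQ$ is zero on $A$ and constant off $A$, the true set $I_0$ is conditionally uniform on $\{I:j(I)=0\}$.

\paragraph{The law of $j(I)$.} With $(a)_j$ denoting a falling factorial,
\[
\Pr\nolimits_I(j(I)=j)=\binom Mj\frac{(n)_j(m)_{M-j}}{(N)_M}=\binom Mj\pi^j(1-\pi)^{M-j}e^{O(M^2/n)}.
\]
The binary relative entropy satisfies $\kl(\pi(1+x)\|\pi)=\pi\varphi_r(x)$. So, uniformly in $0\le j\le M$,
\begin{equation}\label{eq:hypergeom}
\Pr\nolimits_I(j(I)=j)=\exp\Bigl(-\pi M\,\varphi_r\Bigl(\frac j{\pi M}-1\Bigr)+o(M)\Bigr).
\end{equation}

\paragraph{The indicator kernel.} For $k=\one_A\otimes\one_A$, the statistic is a function $H(j(I))$. By \eqref{eq:rankone}, uniformly in $j$,
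\begin{equation}\label{eq:parabola}
H(j)=\Bigl(\frac N{nm}\Bigr)^2\bigl[(j-\pi M)^2+O(M)\bigr].
\end{equation}
Thus $H(j)\ge H(0)$ implies $|j/(\pi M)-1|\ge1-o(1)$. Summing \eqref{eq:hypergeom} over at most $M+1$ such values, and using $\varphi_r(1)\le\varphi_r(-1)$, we obtain
\[
\pv\le\exp\bigl(-\pi M\varphi_r(1)+o(M)\bigr)=\alpha^{\,t\kappa(r)+o_p(1)}.
\]
This proves (i).

\paragraph{An arbitrary kernel.} Consider the group that permutes the positions in $A$ among themselves, and the other positions among themselves. Its orbits are the sets $\{I:j(I)=j\}$. Averaging $T$ over an orbit therefore amounts to replacing each off-diagonal $k_{il}$ by its average over the corresponding block.

There are three block averages, so the averaged matrix can be written as
\[
\theta\,\one_A(Z_i)\one_A(Z_l)+b_i+b_l,
\]
with $\theta\in\mathbb R$ and $b_i$ depending only on $\one_A(Z_i)$. The additive part does not contribute to $T$. Hence
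\begin{equation}\label{eq:average}
\E_I[T(I)\mid j(I)=j]=\theta H(j)\qquad\text{for every }j.
\end{equation}

Now let $r>1$ and $t\kappa(r)<1$. Choose $\delta>0$ so that
\[
(2+\delta)\pi<1\qquad\text{and}\qquad u:=t\,\frac r{1+r}\,\frac{\varphi_r(1+\delta)}{\log2}<1.
\]
Put $j^*=\lceil(2+\delta)\pi M\rceil$ if $\theta\ge0$, and $j^*=\lceil\pi M\rceil$ if $\theta<0$. For large $M$, \eqref{eq:parabola} gives $\theta H(j^*)\ge\theta H(0)$ in both cases. In both cases, \eqref{eq:M} and \eqref{eq:hypergeom} give $\Pr_I(j(I)=j^*)\ge\alpha^{u+o_p(1)}$.

The statistic $T$ is a polynomial of degree at most two in the indicators $\one\{i\in I\}$. The orbit $\{j(I)=j^*\}$ is a product of two slices, whose densities eventually lie in $[\rho,1-\rho]$ for some $\rho=\rho(r,\delta)>0$. By \eqref{eq:average} and Lemma~\ref{lem:anti},
\[
\Pr\nolimits_I\bigl(T(I)\ge\theta H(0)\bigr)\ge c(\rho)\,\alpha^{u+o_p(1)}.
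\]
The right side exceeds $\alpha$ on an event that depends only on $M$ and has probability tending to one.

Finally, $I_0$ is conditionally uniform on a single slice, whose density $n/(N-M)$ tends to $\pi\le1/2$. By \eqref{eq:average} and Lemma~\ref{lem:anti}, $T(I_0)\le\theta H(0)$ with conditional probability at least $\beta_0(r):=c(\pi/2)$. When both events occur, $\pv>\alpha$. This proves (ii). \qed

\section{Proof of the optimal kernel characterization (Theorem~\ref{thm:exponent})}\label{app:exponent}

Let $K_s=\{h\in L^1(R):J(h)\le s\}$ for $0\le s<\infty$. This set is convex, and is closed by Fatou's lemma. It is uniformly integrable because $\varphi_r\ge\varphi_\infty$ is superlinear. Hence it is weakly compact.

As $\cH$ is separable, $\phi$ is a bounded pointwise limit of simple functions. So on $K_s$ the map $h\mapsto\E_R[h\phi]$ is a uniform limit of weakly continuous maps of finite rank, and is continuous from the weak topology to the norm topology. It follows that $\cJ_k$ is left-continuous.

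Define
\[
V(I)=\frac1n\sum_{i\in I}\phi(Z_i)-\frac1N\sum_{i=1}^N\phi(Z_i).
\]
The next lemma uses the method of types for sampling without replacement \citep{dembo}. We include the proof because we need $r=\infty$ as well.

\begin{lemma}\label{lem:types}
In Setting~\ref{set:fixed}, let the samples come from $(P_n,Q_n)\to(P,Q)$ in total variation. Let $0<x'<x<x''$, $s'<\cJ_k(x')$ and $s''>\cJ_k(x'')$. Then each of the inequalities
\[
e^{-ns''}\le\Pr\nolimits_I(\|V(I)\|\ge x)\le e^{-ns'}
\]
holds with probability tending to one. The first is omitted if $\cJ_k(x'')=\infty$.
\end{lemma}

\begin{proof}
Fix a finite partition $(A_a)$ of $\cX$. The pooled frequencies $\hat R_a$ converge to $R(A_a)$ in probability, and by passing to subsequences we may assume that they converge surely. Say that $I$ has type $(h_a)$ if it contains $n\hat R_a(1+h_a)$ points of $A_a$ for each $a$. There are polynomially many types, and the probability of each is
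\begin{equation}\label{eq:types}
\exp\Bigl(-n\sum_a\hat R_a\,\varphi_{m/n}(h_a)+O(\log n)\Bigr).
\end{equation}
To see this, write it as a product of binomial probabilities $b(j_a;N\hat R_a,n/N)$ divided by $b(n;N,n/N)$. Then use $b(j;M,\pi)=b(j;M,j/M)e^{-M\kl(j/M\|\pi)}$, and the bounds $c/\sqrt n\le b(j;M,j/M)\le1$ for $j\le n$. We call the sum in \eqref{eq:types} the cost of the type.

\emph{Lower bound.} Choose $h$ with $J(h)<s''$, and a unit vector $f\in\cH$, such that $\E_R[hf]\ge x''$. Take a partition on whose cells $f$ varies by at most $\delta$. Replace $h$ by $1-\delta$ times its conditional expectation given the partition. This does not increase $J$, and puts the values of $h$ strictly between $-1$ and $r$. It changes $\E_R[hf]$ by $O(\delta)$, since $\E_R|h|\le2$.

There are types that use no points of the $R$-null cells and converge to this $h$ on the other cells. Their costs converge to $J(h)$. Every $I$ of such a type has $\langle f,V(I)\rangle\ge x''-O(\delta)-o(1)$, which exceeds $x$ if $\delta$ is small.

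\emph{Upper bound.} Given $\delta\in(0,1)$, choose $\gamma\in(0,\delta)$ with $2\gamma^\delta<e^{-s'-1}$. By separability there is a finite partition with one cell $G$ satisfying $R(G)<\gamma$, such that $\phi$ varies by at most $\delta$ on every other cell. A union bound shows that, eventually, $I$ contains at least $\delta n$ points of $G$ with probability at most $2^n\gamma^{\delta n}$. This is negligible.

Among the remaining types, consider those containing some $I$ with $\|V(I)\|\ge x$. Suppose that, along a subsequence, such types have cost at most $s<\infty$. Pass to a further subsequence on which the fractions $\hat R_a(1+h_a)$ converge. Since $\varphi_{m/n}\ge\varphi_\infty$ is superlinear, the limit is zero on $R$-null cells. We obtain a function $h$, constant on cells, with
\[
J(h)\le s,\qquad\E_R[(1+h)\one_G]\le\delta,\qquad\|\E_R[h\phi]\|\ge x-O(\delta).
\]
The implied constant depends only on $\sup\|\phi\|$. For small $\delta$ this forces $s\ge\cJ_k(x')>s'$. Summing \eqref{eq:types} over these types completes the proof.
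\end{proof}

\paragraph{Proof of (i).} Since $k$ is bounded, $T(I)=(N/m)^2\|V(I)\|^2+O(1/n)$ uniformly in $I$. Also $\|V(I_0)\|\to d>0$ in probability. By Lemma~\ref{lem:types} and left-continuity, the power at level $e^{-ns}$ tends to one if $s<\cJ_k(d)$, and to zero if $s>\cJ_k(d+)$. In particular, $B_r(k)\ge\cJ_k(d)$.

For the converse, let $s>\cJ_k(d)$. The pair $((1-\delta)P+\delta R,\ (1-\delta)Q+\delta R)$ has the same pooled law $R$, with $d$ replaced by $(1-\delta)d$. Its power at level $e^{-ns}$ therefore tends to zero for each $\delta\in(0,1)$. The same holds along a sequence $\delta_n\to0$ that decreases slowly enough. Hence $B_r(k)\le s$.

\paragraph{Proof of (ii).} Suppose first that $r=\infty$ and $Q(A)=0<P(A)$. For $k=\one_A\otimes\one_A$ we have $\E_R[h\phi]=0$ for every $h$, so $B_r(k)=\infty$.

Otherwise, let $s_0$ denote the right side of \eqref{eq:optimal}. If $g=\lambda h_1-(1-\lambda)h_2$, the triangle inequality gives $\max_i\|\E_R[h_i\phi]\|\ge d$. So $B_r(k)\le s_0$ for every kernel.

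Conversely, let $0\le s<s_0$. The set $\{\lambda h_1-(1-\lambda)h_2:h_1,h_2\in K_s,\ \lambda\in[0,1]\}$ is convex, symmetric and weakly compact, and it does not contain $g$. By the Hahn--Banach theorem there is a bounded measurable $f$ with
\[
\sup_{h\in K_s}|\E_R[hf]|<\E_R[gf].
\]
By (i), $B_r(f\otimes f)\ge s$. \qed

\section{Proof of the signal-to-noise bounds (Theorem~\ref{thm:snr})}\label{app:snr}

Let $\nu=P+Q/r$, and write $\Delta(w)=\E_Pw-\E_Qw$.

\paragraph{Proof of (i).} For the witness $w=\mu_P-\mu_Q$ of a kernel we have $\Delta(w)=\MMD^2$, and
\[
\min_{c\in\mathbb R}\int(w-c)^2\,d\nu=\Var_P(w)+\frac{\Var_Q(w)}r+\frac{\Delta(w)^2}{1+r}.
\]
So $\SNR_r$ is a strictly increasing function of $\Delta(w)^2/\min_c\int(w-c)^2d\nu$. Since $\Delta(w)=\int(w-c)w_r\,d\nu$, the Cauchy--Schwarz inequality shows that this ratio is maximal exactly when $w$ is almost everywhere an affine function of $w_r$. The kernel $k_r$ has this property.

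Every kernel satisfies $\|\E_R[h\phi]\|\ge|\E_R[hw]|/\|w\|_\cH$, with equality at $h=g$. Theorem~\ref{thm:exponent} therefore gives $B_r(k)\le B_r(w\otimes w)$. For a maximizer, the right side equals $B_r(k_r)$.

\paragraph{Proof of (ii).} Put $\Delta=\Delta(w_r)=\int w_r^2\,d\nu$, so that $d=\frac r{1+r}\Delta$. We have $|w_r|\le r$. Also $R\le\frac{r^2}{1+r}\nu$, which gives $\E_Rw_r^2\le rd$. For $|y|\le1$,
\[
xy\le\varphi_\infty(x)+e^y-1-y\le\varphi_r(x)+y^2.
\]
Taking $y=\pm w_r/(2r)$, every $h$ with $|\E_R[hw_r]|\ge d$ satisfies
\[
J(h)\ge\frac d{2r}-\frac d{4r}\ge\frac\Delta{8r}.
\]
Moreover, $\Delta\ge\int(p-q)^2/(p+q)\ge D_1=B_1^\star$, since $\varphi_1(x)\le2x^2$. This proves the lower bound.

For $r<3$, the upper bound follows from $B_r(k_r)\le D_r\le2D_1$. For $r\ge3$, take
\[
P=(\eps,0,1-\eps),\qquad Q=(0,\eps/r,1-\eps/r)
\]
on three points, and let $\eps\to0$. Then $w_r=(1,-r,O(\eps))$, $R(\{2\})=\eps/(1+r)$, and $d=2r\eps/(1+r)+O(\eps^2)$. The centered function $h=(0,\,3,\,-3R(\{2\})/R(\{3\}))$ has
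\[
|\E_R[hw_r]|=\frac{3r\eps}{1+r}+O(\eps^2)>d,\qquad J(h)=\frac{\eps\,\varphi_r(3)}{1+r}+O(\eps^2).
\]
Since $\varphi_r(3)\le8\log2$ and $D_1\ge\eps\log2$, the infimum is at most $8/(1+r)$.

\paragraph{Proof of (iii).} Choose $\lambda\to\infty$ with $\lambda=o(\min\{n,r\})$, let $\gamma=0.45$, and take
\[
P_n=(\lambda/n,\,0,\,1-\lambda/n),\qquad Q_n=(0,\,\gamma/n,\,1-\gamma/n).
\]
Then $w_r=(1,-r,o(1))$. By \eqref{eq:rankone}, an invertible affine change of the witness does not alter the test. We may therefore use $f=(-\tau,1,0)$, with $\tau\sim1/r$.

The first point occurs $O_p(\lambda)$ times in the pooled sample, so its contribution to any sum of $f$ or $f^2$ is $o_p(1)$. The second point occurs $(\gamma+o_p(1))r$ times. For fixed $j$, uniformly over the sets $I$ containing $j$ copies of the second point, the definition of $T$ gives
\[
n^2T(I)=j(j-1)+\gamma^2-2j\gamma+o_p(1).
\]
The true labeling has $j=0$, where the limit is $\gamma^2$. At $j=2$ the limit is $\gamma^2+0.2$. Under random relabeling, $j$ is asymptotically Poisson with mean $\gamma$. Hence
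\[
\pv\ge e^{-\gamma}\gamma^2/2-o_p(1)\ge0.064-o_p(1),
\]
and the power at level $0.05$ tends to zero.

Now keep only $n$ reference points. After subtracting a constant, $w_1=(1+o(1),\,-1+o(1),\,0)$. The first point occurs $(1+o_p(1))\lambda$ times, always in $I_0$, and the second occurs $O_p(1)$ times. So $n^2T(I_0)=(1+o_p(1))\lambda^2$. By \eqref{eq:rankone} with $f=w_1$, we have $n^2T(I)\le n^2(\bar f_I-\bar f_{I^c})^2$, and the mean of the right side over $I$ is $O_p(\lambda)$. Markov's inequality gives $\pv=O_p(1/\lambda)$, so the power tends to one. \qed

\end{document}
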